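\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=4pt,label={\rm(\roman*)}}

\newcommand{\menge}[2]{\big\{{#1}\;\big|\;{#2}\big\}}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\G}{\mathcal G}
\newcommand{\Gb}{\overline{\mathcal G}}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Env}{\mathcal E}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily A sharp necessary condition for the R-linear convergence of the
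proximal stochastic gradient method with constant step-size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A growth condition on the stochastic gradients is known to be necessary if the proximal
stochastic gradient method contracts the mean square error by a factor $\omega<1$ at every step.
We remove the contraction hypothesis. For any convex regularizer and any constant step-size, a
convergence rate $\kappa\omega^t$ with an arbitrary prefactor $\kappa$ implies a growth condition
relative to the exact gradient mapping, with a constant of order $d/(1-\omega)^5$ in dimension
$d$. This order is optimal jointly in $d$ and $\omega$, already for finite sums minimized over a
polyhedron. Convergence to a noise dominated region is also covered. In addition, we give a
condition, free of the step-size, that is necessary for any uniform rate of convergence. For
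mean square Lipschitz stochastic gradients it is also sufficient for a linear rate.
\end{abstract}

\section{Introduction}
This paper asks what linear convergence of a stochastic gradient method reveals about the problem
being solved. We work in the following standard setting, which is that of \cite{CV}.

\begin{problem}\label{prob}
Let $\xi$ be a random vector with values in a set $\Omega$. Let $K\colon\RR^d\times\Omega\to\RR$
be measurable, and convex and differentiable in its first variable. Let
$g\colon\RR^d\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex. The
task is to
\begin{equation}
\underset{x\in\RR^d}{\text{minimize}}\; F(x)=f(x)+g(x),\qquad\text{where } f(x)=\E[K(x,\xi)].
\end{equation}
We assume the following.
\begin{enumerate}
\item Independent copies $(\xi_t)_{t\in\NN}$ of $\xi$ are available.
\item For every $x$, $K(x,\xi)$ and $\nabla K(x,\xi)$ are integrable and
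$\E[\nabla K(x,\xi)]=\nabla f(x)$.
\item $\nabla f$ is $L$-Lipschitz continuous, and the solution set $\Sol$ is non-empty.
\end{enumerate}
\end{problem}

The proximal stochastic gradient method with constant step-size $\gamma>0$ reads
\begin{equation}\label{algo}
x_0\in\dom g\quad\text{and}\quad(\forall t\in\NN)\quad
x_{t+1}=\prox_{\gamma g}\big(x_t-\gamma\nabla K(x_t,\xi_t)\big).
\end{equation}
In general it only reaches a neighbourhood of $\Sol$. When $g=0$, $f$ is strongly convex and
$\gamma$ is small, it converges linearly under the growth condition
\begin{equation}\label{GC}
\E[\|\nabla K(x,\xi)\|^2]\leq M\|\nabla f(x)\|^2,
\end{equation}
a mean square form of the strong growth condition of \cite{SLR,Solodov,Tseng}. Many other
sufficient conditions have since been found; see \cite{Gower,Ma,Necoara21,Vaswani}.

In the converse direction, Cevher and V\~u \cite[Theorem 2.1]{CV} proved that the one-step
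contraction
\begin{equation}\label{Qlin}
\E[\|x_{t+1}-x^*\|^2\mid x_t]\leq\omega\|x_t-x^*\|^2
\end{equation}
implies \eqref{GC} at $x_t$ with $M=1/(1-\omega)$. Their theorem allows a general $g$ and an
additive noise term. The other converse results that we know also start from a decrease at every
step. This is the case for deterministic gradient methods \cite{AKZ,Alimisis},
\cite[Theorem 5]{NNG}, and for random iterations of averaged mappings with a common fixed point
\cite[Theorem 3.15]{HLS}. For linearized unconstrained dynamics, mean square stability is
characterized in \cite{MM}.

Linear convergence, however, usually means only the R-linear estimate
\begin{equation}\label{Rlin}
\E[\|x_t-x^*\|^2]\leq\kappa\,\omega^t\|x_0-x^*\|^2
\end{equation}
with some $\kappa\geq1$. This is what an analysis based on function values, or on any Lyapunov
function other than the squared distance, delivers. The argument of \cite{CV} yields no growth
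condition once $\kappa\omega\geq1$. If every sampled step were nonexpansive, a point that moves
little in one step would move little in many steps, and one could argue from there. But
Problem~\ref{prob} imposes no Lipschitz bound and no second moment on the sampled gradients, and
we do not restrict $\gamma$.

We prove that a growth condition is necessary for \eqref{Rlin}, for every $g$ and every $\gamma$,
with no assumption beyond Problem~\ref{prob} (Theorem~\ref{t:1}). For fixed $\kappa$ and
$\gamma L$, its constant is of order
\[
\frac{d}{(1-\omega)^5},
\]
and this order is attained for all $d\geq5$ and all $\omega$ close to $1$ (Theorem~\ref{t:3}).
Thus the price of a prefactor is exactly a factor $d/(1-\omega)^4$. For general $g$ the condition
compares the stochastic gradient mapping with the exact one. The comparison with its own mean,
used in \cite{CV}, can fail under \eqref{Rlin} for every constant (Example~\ref{ex:mean}). We also
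characterize, for mean square Lipschitz sampled gradients, the problems on which some constant
step-size gives linear convergence (Theorem~\ref{t:2}). This characterization assumes neither
restricted strong convexity nor uniqueness of the solution.

Section 2 contains the necessary condition and the characterization. Section 3 constructs the
instances that show their sharpness, and Section 4 concludes.

\medskip
\noindent{\bf Notations.}
We follow \cite{BC} for convex analysis. For a non-empty closed convex set $C$, we write $P_C$,
$\iota_C$ and $\dist(\cdot,C)$ for its projector, indicator and distance function. The proximity
operator and subdifferential of $g$ are $\prox_g$ and $\partial g$. We set $F^*=\min F$ and
$a_+=\max\{a,0\}$, and $(e_j)$ is the canonical basis. Starting points are deterministic. Markov's
inequality is used in the form $\PP(Y>8c)\leq1/8$ for $Y\geq0$ with $\E[Y]\leq c$.

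\section{Main results}
The stochastic and the exact gradient mappings associated with \eqref{algo} are
\[
\G(x,\xi)=\frac{x-\prox_{\gamma g}(x-\gamma\nabla K(x,\xi))}{\gamma},\qquad
\Gb(x)=\frac{x-\prox_{\gamma g}(x-\gamma\nabla f(x))}{\gamma}.
\]
For constant $g$ they are $\nabla K(x,\xi)$ and $\nabla f(x)$. In general
$\Gb(x)\neq\E[\G(x,\xi)]$.

\begin{theorem}\label{t:1}
Let $\gamma>0$, $x^*\in\Sol$, $\kappa\geq1$, $\omega\in\left]0,1\right[$ and $\sigma\geq0$.
Suppose that the iterates \eqref{algo} satisfy
\begin{equation}\label{e:hyp}
(\forall x_0\in\dom g)(\forall t\in\NN)\quad
\E[\|x_t-x^*\|^2]\leq\kappa\,\omega^t\|x_0-x^*\|^2+\gamma^2\sigma^2\,\frac{1-\omega^t}{1-\omega}.
\end{equation}
Set $\nu=\E[\dist(-\nabla K(x^*,\xi),\partial g(x^*))]$ and
\begin{equation}\label{e:M}
R(x)=\|\Gb(x)\|^2+\nu^2+(1-\omega)\sigma^2,\qquad
M=c\,\kappa^2(1+\ln\kappa)^5(1+\gamma L)^4\,\frac{d}{(1-\omega)^5},
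\end{equation}
where $c$ is a suitable absolute constant. Then the following hold for every $x\in\dom g$.
\begin{enumerate}
\item\label{t:1i} $\|x-x^*\|^2\leq\gamma^2MR(x)$.
\item\label{t:1ii}
$\E[\|\G(x,\xi)\|^2]\leq\dfrac{1}{1-\omega}\|\E[\G(x,\xi)]\|^2+\sigma^2+(\kappa-1)MR(x)$.
\item\label{t:1iii} $\E[\|\G(x,\xi)\|^2]\leq4\kappa MR(x)+2\sigma^2$. If $\sigma=0$, then $\nu=0$
and
\begin{equation}\label{e:main}
\E[\|\G(x,\xi)\|^2]\leq4\kappa M\|\Gb(x)\|^2.
\end{equation}
\item\label{t:1iv} If $g$ is constant, then
$\E[\|\nabla K(x,\xi)\|^2]\leq4\kappa M\|\nabla f(x)\|^2+(8\kappa M+2)\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The main work is a lower bound on $F(z)-F^*$. We obtain it by starting the method on the segment
from $x^*$ to $z$, much closer to $x^*$ than $z$ is. Its progress in the direction of $x^*-z$ is
linear in the initial distance, whereas the contribution of the noise is quadratic.

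\smallskip
\emph{Step 1: centering.} After a translation, $x^*=0$. The closed convex set $\partial g(0)$
contains $-\nabla f(0)$. Put
\[
a_\xi=\nabla K(0,\xi),\qquad p_\xi=P_{\partial g(0)}(-a_\xi),\qquad \eta_\xi=a_\xi+p_\xi,
\]
so that $\nu=\E[\|\eta_\xi\|]\leq\E[\|a_\xi-\nabla f(0)\|]<+\infty$. The functions
\[
D_\xi(x)=K(x,\xi)-K(0,\xi)-\scal{a_\xi}{x},\qquad g_\xi(x)=g(x)-g(0)-\scal{p_\xi}{x}
\]
are convex, non-negative and zero at the origin. Moreover,
\begin{equation}\label{e:mean}
(\forall z\in\dom g)\quad \E[D_\xi(z)+g_\xi(z)]\leq F(z)-F^*+\nu\|z\|.
\end{equation}

\emph{Step 2: a first moment bound.} We claim that
\begin{equation}\label{e:L1}
(\forall x\in\RR^d)\quad\E[\|\nabla D_\xi(x)\|]\leq\ell\|x\|,\qquad\text{where }
\ell=\sqrt{2\pi d}\,L.
\end{equation}
This is clear for $x=0$. Otherwise let $h=\|x\|/\sqrt d$, and let $\zeta$ be a standard Gaussian
vector independent of $\xi$. Since $D_\xi$ is convex and non-negative,
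$D_\xi(x+h\zeta)\geq h\scal{\nabla D_\xi(x)}{\zeta}_+$. The descent lemma for $f$ gives
$\E[D_\xi(y)]\leq L\|y\|^2/2$ for every $y$. Integrating in $\xi$ and $\zeta$, we obtain
\[
\frac{h}{\sqrt{2\pi}}\,\E[\|\nabla D_\xi(x)\|]\leq\frac L2\big(\|x\|^2+h^2d\big)=L\|x\|^2,
\]
which is \eqref{e:L1}.

\smallskip
\emph{Step 3: a pathwise inequality.} The optimality condition for the proximal step gives
\begin{equation}\label{e:step}
x_t-x_{t+1}=\gamma(b_t+q_t+\eta_{\xi_t}),\qquad b_t=\nabla D_{\xi_t}(x_t),\quad
q_t\in\partial g_{\xi_t}(x_{t+1}).
\end{equation}
Fix $z\in\dom g$ and $N\geq1$, and set $X=\max_{0\leq t\leq N}\|x_t\|$. For $t<N$ we have
\begin{align*}
\scal{x_t-x_{t+1}}{x_{t+1}}&\leq\tfrac12\|x_t\|^2-\tfrac12\|x_{t+1}\|^2,\\
\scal{b_t}{z-x_{t+1}}&=\scal{b_t}{z-x_t}+\scal{b_t}{x_t-x_{t+1}}\leq D_{\xi_t}(z)+2X\|b_t\|.
\end{align*}
Taking the scalar product of \eqref{e:step} with $z-x_{t+1}$ and summing, we get
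\begin{equation}\label{e:path}
\scal{x_0-x_N}{z}\leq\frac{\|x_0\|^2}{2}+\gamma\sum_{t<N}
\Big(D_{\xi_t}(z)+\scal{q_t}{z-x_{t+1}}+2X\|b_t\|+(X+\|z\|)\|\eta_{\xi_t}\|\Big).
\end{equation}

\emph{Step 4: growth of $F$.} Set
\[
\tau=\frac1{1-\omega},\qquad N=\lceil\tau\ln(64\kappa)\rceil,\qquad
\lambda=512\,\kappa(1+\gamma\ell)N^{3/2}.
\]
We claim that, for every $z\in\dom g$,
\begin{equation}\label{e:QG}
\|z\|>8\gamma\lambda\sqrt\tau\,\sigma\quad\Longrightarrow\quad
\|z\|^2\leq32\gamma\lambda N\big(F(z)-F^*+3\nu\|z\|\big).
\end{equation}
Let $z$ satisfy the premise. Start the method at $x_0=z/\lambda\in\dom g$ and put $r=\|x_0\|$.
Then $\gamma^2\sigma^2\tau<r^2/64$ and $\kappa\omega^N\leq1/64$, so \eqref{e:hyp} yields
\[
\E[\|x_N\|^2]\leq r^2/32,\qquad \E[\|x_t\|^2]\leq2\kappa r^2,\qquad\E[X^2]\leq4\kappa Nr^2.
\]
Since $\xi_t$ is independent of $x_t$, \eqref{e:L1} gives $\E[\|b_t\|]\leq\ell\sqrt{2\kappa}\,r$.
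By Markov's inequality and \eqref{e:mean}, each of the four inequalities
\begin{gather*}
\|x_N\|\leq r/2,\qquad X\leq\sqrt{32\kappa N}\,r,\qquad
\sum_{t<N}\|b_t\|\leq8N\ell\sqrt{2\kappa}\,r,\\
\sum_{t<N}\big(D_{\xi_t}(z)+g_{\xi_t}(z)+2\|z\|\|\eta_{\xi_t}\|\big)
\leq8N\big(F(z)-F^*+3\nu\|z\|\big)
\end{gather*}
fails with probability at most $1/8$. Choose an outcome for which all four hold. Then
$X\leq\lambda r=\|z\|$ and $\scal{x_0-x_N}{z}\geq\lambda r^2/2$. Also
$\scal{q_t}{z-x_{t+1}}\leq g_{\xi_t}(z)$, because $g_{\xi_t}\geq0$. Hence \eqref{e:path} gives
\[
\frac{\lambda r^2}{2}\leq\Big(\frac12+128\,\kappa\gamma\ell N^{3/2}\Big)r^2
+8\gamma N\big(F(z)-F^*+3\nu\|z\|\big).
\]
The first term on the right is at most $\lambda r^2/4$. Subtracting it and multiplying by
$4\lambda$ proves \eqref{e:QG}.

\smallskip
\ref{t:1i}: Take $z=x-\gamma\Gb(x)\in\dom g$. The vector $\Gb(x)+\nabla f(z)-\nabla f(x)$ belongs
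to $\partial F(z)$, and therefore $F(z)-F^*\leq(1+\gamma L)\|\Gb(x)\|\|z\|$. By \eqref{e:QG},
\[
\|z\|\leq32\gamma\lambda N\big((1+\gamma L)\|\Gb(x)\|+3\nu\big)+8\gamma\lambda\sqrt\tau\,\sigma.
\]
Since $\|x\|\leq\|z\|+\gamma\|\Gb(x)\|$ and $\tau\leq N$, it follows that
\[
\|x\|\leq96\,\gamma\lambda N(1+\gamma L)\big(\|\Gb(x)\|+\nu+\sigma/\sqrt\tau\big).
\]
We square this inequality and use $N\leq6\tau(1+\ln\kappa)$ and
$1+\gamma\ell\leq3\sqrt d\,(1+\gamma L)$.

\ref{t:1ii}: As in \cite{CV}, we expand the square in \eqref{e:hyp} with $t=1$ and $x_0=x$. Since
$\kappa\omega-1\leq(\kappa-1)-(1-\omega)$, this gives
\[
\gamma^2\E[\|\G(x,\xi)\|^2]\leq2\gamma\scal{x}{\E[\G(x,\xi)]}-(1-\omega)\|x\|^2
+(\kappa-1)\|x\|^2+\gamma^2\sigma^2.
\]
The sum of the first two terms on the right is at most $\gamma^2\tau\|\E[\G(x,\xi)]\|^2$, and
\ref{t:1i} bounds the third.

\ref{t:1iii}: With $x_0=x$ we have
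$\gamma^2\E[\|\G(x,\xi)\|^2]\leq2\|x\|^2+2\E[\|x_1\|^2]\leq4\kappa\|x\|^2+2\gamma^2\sigma^2$, and
we apply \ref{t:1i}. If $\sigma=0$, then $x_0=0$ forces $x_1=0$ almost surely. This means that
$-a_\xi\in\partial g(0)$ almost surely, so $\nu=0$.

\ref{t:1iv}: Here $\nu=\E[\|a_\xi\|]$, and \eqref{e:hyp} with $t=1$ and $x_0=0$ gives
$\E[\|a_\xi\|^2]\leq\sigma^2$. Thus $\nu\leq\sigma$, and the claim follows from \ref{t:1iii}.
\end{proof}

\begin{remark}
For $\kappa=1$, \eqref{e:hyp} is the hypothesis of \cite[Theorem 2.1]{CV}, imposed for all starting
points and iterated, and \ref{t:1ii} is exactly the conclusion of that theorem. In this case the
proof of \ref{t:1ii} uses only the step from $x$, as in \cite{CV}. For $\kappa>1$ we also use a
run from a second starting point, which is why \eqref{e:hyp} is required uniformly in $x_0$.

When $\sigma=0$, the geometric form of the rate is no restriction. Suppose that
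$\E[\|x_t-x^*\|^2]\leq\epsilon_t\|x_0-x^*\|^2$ for all $x_0\in\dom g$, with real numbers
$\epsilon_t\to0$, and pick $N\geq1$ with $\epsilon_N\leq1/2$. The Markov property then gives
\eqref{e:hyp} with $\omega=2^{-1/N}$ and $\kappa=2\max\{1,\epsilon_0,\dots,\epsilon_{N-1}\}$.
\end{remark}

\begin{remark}
Three ingredients of the proof are classical. Step 2 uses Gaussian smoothing in the spirit of
\cite{NS}. Inequality \eqref{e:path} is a variant of the basic comparison inequality of stochastic
approximation \cite{NJLS}. The passage from quadratic growth to an error bound for $\Gb$ is as in
\cite{DL,NNG}.
\end{remark}

We now identify the problems on which linear convergence is possible. For $x\in\dom g$, set
\begin{equation}\label{e:env}
\Env(x)=f(x)-F^*+\E\Big[\min_{y\in\RR^d}\Big(g(y)+\scal{\nabla K(P_\Sol x,\xi)}{y-x}
+\tfrac12\|y-x\|^2\Big)\Big].
\end{equation}
The choice $y=x$ shows that $\Env(x)$ is well defined in $[-\infty,F(x)-F^*]$. It does not involve
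$\gamma$. It is a relative of the forward-backward envelope \cite{PB}, and of the mean Moreau
envelope whose growth serves as a sufficient condition for the stochastic proximal point method in
\cite{Patrascu}.

\begin{theorem}\label{t:2}
Consider the following statements about Problem~\ref{prob}.
\begin{enumerate}
\item\label{t:2i} There are $\gamma>0$ and real numbers $\epsilon_t\to0$ such that, for every
$x_0\in\dom g$, some $\Sol$-valued random vector $x_\infty$ satisfies
$\E[\|x_t-x_\infty\|]\leq\epsilon_t\dist(x_0,\Sol)$ for all $t\in\NN$.
\item\label{t:2ii} Each $x^*\in\Sol$ almost surely minimizes $K(\cdot,\xi)+g$, and there is
$\mu>0$ such that $\Env(x)\geq\frac\mu2\dist(x,\Sol)^2$ for all $x\in\dom g$.
\item\label{t:2iii} There is $\mu>0$ such that, for all sufficiently small $\gamma>0$ and all
$x_0\in\dom g$,
\[
\E[\|x_1-P_\Sol x_0\|^2]\leq(1-\gamma\mu/2)\dist(x_0,\Sol)^2.
\]
\end{enumerate}
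Then \ref{t:2i} implies \ref{t:2ii}. Moreover, \ref{t:2iii} implies \ref{t:2i} for all
sufficiently small $\gamma$, with a linear rate in mean square. The three statements are
equivalent if, for some $L_2>0$,
\begin{equation}\label{e:calm}
(\forall x\in\dom g)\quad
\E[\|\nabla K(x,\xi)-\nabla K(P_\Sol x,\xi)\|^2]\leq L_2^2\dist(x,\Sol)^2.
\end{equation}
\end{theorem}

\begin{proof}
Steps 1--3 of the previous proof did not use \eqref{e:hyp}, so they apply with any solution as the
origin. If that solution almost surely minimizes $K(\cdot,\xi)+g$, then $p_\xi=-a_\xi$ and
$\eta_\xi=0$ almost surely. In this case, for $z\in\dom g$ with $P_\Sol z=0$,
\begin{equation}\label{e:env2}
\Env(z)=\E[D_\xi(z)+\widehat g_\xi(z)],\qquad\text{where }
\widehat g_\xi(z)=\min_y\big(g_\xi(y)+\tfrac12\|y-z\|^2\big)\geq0.
\end{equation}

\ref{t:2i}$\Rightarrow$\ref{t:2ii}: If $x_0\in\Sol$, then $x_1=x_\infty=x_0$ almost surely. Thus
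$-\nabla K(x_0,\xi)\in\partial g(x_0)$ almost surely, which is the first assertion.

Fix $N\geq1$ with $\epsilon_N\leq1/16$. Let $z\in\dom g\setminus\Sol$, and translate so that
$P_\Sol z=0$. For $\lambda\geq1$ to be chosen, start at $x_0=z/\lambda$ and put
$r=\|x_0\|=\dist(x_0,\Sol)$. The triangle inequality gives
$\E[\|x_t\|]\leq(1+\epsilon_0+\epsilon_t)r$. By \eqref{e:L1}, the variable
$Y=X+\sum_{t<N}\|b_t\|$ therefore satisfies $\E[Y]\leq c_1r$, with $c_1$ independent of $z$ and
$\lambda$. By Markov's inequality, with probability at least $5/8$,
\[
\|x_N-x_\infty\|\leq r/2,\qquad Y\leq8c_1r,\qquad
\sum_{t<N}\big(D_{\xi_t}(z)+\widehat g_{\xi_t}(z)\big)\leq8N\Env(z).
\]
Since $x_\infty\in\Sol$ and $P_\Sol z=0$, we have $\scal{x_\infty}{z}\leq0$. On the above event,
this gives $\scal{x_0-x_N}{z}\geq\lambda r^2/2$. Next,
$\scal{q_t}{z-x_{t+1}}\leq g_{\xi_t}(y)+\scal{q_t}{z-y}$ for every $y$. Together with
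\eqref{e:step}, this shows that
\[
\scal{q_t}{z-x_{t+1}}\leq\widehat g_{\xi_t}(z)+\tfrac12\|q_t\|^2,\qquad
\|q_t\|\leq2X/\gamma+\|b_t\|.
\]
Hence \eqref{e:path} yields $\lambda r^2/2\leq8\gamma N\Env(z)+c_2r^2$, with $c_2\geq1/2$
independent of $z$ and $\lambda$. The choice $\lambda=4c_2$ gives
$\Env(z)\geq\|z\|^2/(32\gamma\lambda N)$. On $\Sol$ we have $\Env=0$ by \eqref{e:env2}.

\ref{t:2ii}$\Rightarrow$\ref{t:2iii} under \eqref{e:calm}: Translate so that $P_\Sol x_0=0$. By
\eqref{e:step},
\[
\|x_1\|^2=\|x_0\|^2-\|x_1-x_0\|^2-2\gamma\scal{b_0+q_0}{x_1}.
\]
Convexity gives $\scal{q_0}{x_1}\geq g_{\xi_0}(x_1)$ and $\scal{b_0}{x_0}\geq D_{\xi_0}(x_0)$.
Furthermore, $2\gamma\scal{b_0}{x_0-x_1}\leq2\gamma^2\|b_0\|^2+\frac12\|x_1-x_0\|^2$. For
$\gamma\leq1/2$ we deduce that
\[
\|x_1\|^2\leq\|x_0\|^2-2\gamma\big(D_{\xi_0}(x_0)+\widehat g_{\xi_0}(x_0)\big)
+2\gamma^2\|b_0\|^2.
\]
Thus $\E[\|x_1\|^2]\leq(1-\gamma\mu+2\gamma^2L_2^2)\|x_0\|^2$, and \ref{t:2iii} holds for
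$\gamma\leq\min\{1/2,\mu/(4L_2^2)\}$.

\ref{t:2iii}$\Rightarrow$\ref{t:2i}: Let $\gamma$ be small enough that
$\omega=1-\gamma\mu/2\in\left]0,1\right[$ and \ref{t:2iii} applies. By induction,
$\E[\dist(x_t,\Sol)^2]\leq\omega^t\dist(x_0,\Sol)^2$. Comparing $x_t$ and $x_{t+1}$ with
$P_\Sol x_t$, we get $\E[\|x_{t+1}-x_t\|^2]\leq4\omega^t\dist(x_0,\Sol)^2$. So $(x_t)$ converges in
mean square to an $\Sol$-valued $x_\infty$, and
\[
\E[\|x_t-x_\infty\|^2]\leq4(1-\sqrt\omega)^{-2}\,\omega^t\dist(x_0,\Sol)^2.\qedhere
\]
\end{proof}

\begin{remark}
Condition \eqref{e:calm} holds for every finite sum of functions with Lipschitz gradients. For such
problems, any uniform rate at a single step-size forces one-step contraction at all small
step-sizes. If $f$ is strongly convex, \eqref{e:env2} shows that the first half of \ref{t:2ii}
implies the second. Under \eqref{e:calm}, linear convergence for some $\gamma$ is then equivalent
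to $-\nabla K(x^*,\xi)\in\partial g(x^*)$ almost surely. This does not require $\nabla f(x^*)$ or
the variance at $x^*$ to vanish.
\end{remark}

\section{Extremal instances of the necessary condition}
We first show that the order of the constant in \eqref{e:main} cannot be improved, even for the
projected method with step-size $1/L$.

\begin{theorem}\label{t:3}
There are absolute constants $c'>0$ and $\omega_0\in\left]0,1\right[$ with the following property.
For every $d\geq5$ and $\omega\in\left[\omega_0,1\right[$, there is an instance of
Problem~\ref{prob} with $L=1$ such that, for $\gamma=1$:
\begin{enumerate}
\item $f$ is a finite average of convex functions with Lipschitz gradients, and $g$ is the
indicator of a polyhedron $C$;
\item \eqref{e:hyp} holds with $\kappa=24$ and $\sigma=0$;
\item some $z\in C\setminus\Sol$ satisfies
$\E[\|\G(z,\xi)\|^2]\geq c'\,\dfrac{d}{(1-\omega)^5}\,\|\Gb(z)\|^2>0$.
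\end{enumerate}
\end{theorem}

\begin{proof}
The objective will be almost flat along one coordinate $s$. A short sequence of rare samples copies
$s$ into other coordinates and then throws the iterate against a slightly tilted face of $C$. The
projection onto that face sends $s$ to zero.

\smallskip
\emph{Step 1: the instance.} For integers $n\geq1$ and $m\geq16$, set
\[
Z=\frac{m^{3/2}\sqrt n}{4},\qquad \beta=\frac{\sqrt m}{Z}=\frac4{m\sqrt n},\qquad
\delta=\frac1{nm^3}.
\]
Note that $16\leq Z\leq nm^2$, so that $\delta Z\leq1/m$. Write
$x=(s,y,u,w,v)\in\RR\times\RR\times\RR^n\times\RR^n\times\RR$, and let $g=\iota_C$, where
\[
C=\menge{x\in\RR_+^{2n+3}}{y\leq2s/\sqrt Z,\;\; w_j+\beta s\leq\sqrt m\ \text{ for }1\leq j\leq n}.
\]
A sample is a pair $\xi=(k,j)$ with independent components. The index $j$ is uniform on
$\{1,\dots,n\}$. The type $k$ takes each of the values $1,2,3,4$ with probability $1/m$, the value
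$5$ with probability $\delta$, and the value $0$ otherwise. Define
\[
K(x,(0,j))=\tfrac12\big(\|w\|^2+v^2\big),\qquad
K(x,(k,j))=\tfrac12\big(\|x\|^2-s^2\big)+h_k(x)\quad(1\leq k\leq5),
\]
where, with $Q=\menge{(u,r)\in\RR^n\times\RR}{\|u\|\leq r}$,
\begin{gather*}
h_1=s,\qquad h_2=\tfrac12\big(s/\sqrt Z-y\big)_+^2,\qquad
h_3=\tfrac12\big(\sqrt m\,y-\sqrt{Z/m}\,u_j\big)_+^2,\\
h_4=m\dist\big((u,\tfrac12+\sqrt n\,w_j),Q\big)^2,\qquad
h_5=\tfrac12\big(s-v/\sqrt\delta\big)_+^2.
\end{gather*}
In a neighbourhood of $C$ we have $h_4=\frac m2(\|u\|-\frac12-\sqrt n\,w_j)_+^2$. All samples are
convex with Lipschitz gradients, non-negative on $C$ and zero at the origin. Moreover $f>0$ on
$C\setminus\{0\}$, so $\Sol=\{0\}$.

The gradients of $\frac12(\cdot)_+^2$ and $\frac12\dist(\cdot,Q)^2$ are $1$-Lipschitz. Hence, for
any $x$ and any increment $\dot x=(\dot s,\dot y,\dot u,\dot w,\dot v)$, the quantity
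$2(f(x+\dot x)-f(x)-\scal{\nabla f(x)}{\dot x})$ is at most
\begin{multline*}
\|\dot x\|^2+\frac1m\Big(\frac{\dot s}{\sqrt Z}-\dot y\Big)^2
+\frac1{mn}\sum_{j=1}^n\Big(\sqrt m\,\dot y-\sqrt{Z/m}\,\dot u_j\Big)^2\\
+2\big(\|\dot u\|^2+\|\dot w\|^2\big)+\big(\sqrt\delta\,\dot s-\dot v\big)^2
\leq(1+1+2+2+2)\|\dot x\|^2.
\end{multline*}
As $f$ is convex, $\nabla f$ is $8$-Lipschitz. We reduce this constant to $1$ in Step 5.

\smallskip
\emph{Step 2: one iteration.} Let $\gamma=1$ and $x\in C$. The next iterate is as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
k&\text{next iterate}&\theta\\\hline
0&(s,y,u,0,0)&\\
1&((s-1)_+,0,0,0,0)&\\
2&(s-\theta/\sqrt Z,\theta,0,0,0)&(s/\sqrt Z-y)_+\\
3&(s,0,\sqrt{Z/m}\,\theta e_j,0,0)&(\sqrt m\,y-\sqrt{Z/m}\,u_j)_+\\
4&(s',0,0,w'e_j,0)&(\|u\|-\frac12-\sqrt n\,w_j)_+\\
5&(s-\theta,0,0,0,\theta/\sqrt\delta)&(s-v/\sqrt\delta)_+
\end{array}
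\]
Here $(s',w')$ is the projection of $(s,m\sqrt n\,\theta)$ onto the triangle
$T=\menge{(a,b)\in\RR_+^2}{b+\beta a\leq\sqrt m}$. Indeed, for $k\neq4$ the listed point is the
projection of $x-\nabla K(x,\xi)$ onto the non-negative orthant. For $k=4$ it is the projection
onto the orthant intersected with the single half-space $w_j+\beta s\leq\sqrt m$. Both sets contain
$C$, and the listed point belongs to $C$, so it is also the projection onto $C$. For $k=2$,
membership in $C$ follows from $\theta\leq s/\sqrt Z$ and $s-\theta/\sqrt Z\geq s/2$.

We need three facts about type $4$. First, $s'\leq s$, since otherwise $(s,w')$ would be a closer
point of $T$. Second, $w'\leq\sqrt m$, and $w'=0$ when $\|u\|\leq1/2$; hence
$w'\leq2\sqrt m\,\|u\|$. Third, the normal cone to $T$ at $(0,\sqrt m)$ is
$\menge{(a,b)}{b\geq0,\ a\leq\beta b}$, and
$\beta(m\sqrt n\,\theta-\sqrt m)=4\theta-4/\sqrt{mn}\geq4\theta-1$. Therefore
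\begin{equation}\label{e:kill}
s\leq4\theta-1\quad\Longrightarrow\quad s'=0.
\end{equation}

\emph{Step 3: R-linear convergence.} Let $x_0\in C$ and $\rho=\|x_0\|$. The coordinate $s$ never
increases, and a step of type $3$ produces a vector $u$ of norm at most $\sqrt Z\,y\leq2s$. So all
iterates satisfy $s\leq\rho$, $y\leq\rho$ and $\|u\|\leq2\rho$. After any step, $w=0$ unless the
type was $4$, in which case $\|w\|\leq4\sqrt m\,\rho$. Likewise $v=0$ unless the type was $5$, in
which case $v\leq\rho/\sqrt\delta$. The origin is fixed by every sample. Consequently,
\begin{equation}\label{e:23}
\E[\|x_{t+1}\|^2]\leq(1+1+4+16+1)\rho^2\,\PP(x_t\neq0)=23\rho^2\,\PP(x_t\neq0).
\end{equation}

Call a block of $m$ consecutive steps \emph{good} if its non-zero types are exactly $1,2,3,4,1$, in
this order. We claim that a good block ends at the origin. Steps of type $0$ preserve $(s,y,u)$ and
set $(w,v)$ to zero, so they do not affect the argument. The first step of type $1$ leads to a
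point $(\bar s,0,0,0,0)$. If $\bar s\leq1$, the last step of type $1$ leads to the origin, because
$s$ does not increase. If $\bar s>1$, type $2$ gives $y=\bar s/\sqrt Z$, and type $3$ then gives
$\|u\|=\bar s$. At the step of type $4$ we have $\theta=\bar s-\frac12$ and
$s\leq\bar s\leq4\theta-1$. By \eqref{e:kill} this step sets $s$ to zero, and the last step of type
$1$ leads to the origin. This proves the claim.

Disjoint blocks are good independently, each with probability at least
\[
\binom m5m^{-5}\Big(1-\frac5m\Big)^{m-5}\geq c_0,\qquad\text{where } c_0=(5e)^{-5}.
\]
Thus \eqref{e:23} gives, for $t\geq1$,
\begin{equation}\label{e:24}
\E[\|x_t\|^2]\leq23(1-c_0)^{\lfloor(t-1)/m\rfloor}\rho^2\leq23(1-c_0)^{t/m-1}\rho^2
\leq24\Big(1-\frac{c_0}m\Big)^t\rho^2.
\end{equation}
The resulting bound is trivial for $t=0$.

\smallskip
\emph{Step 4: the point $z$.} On $C$ we have $0\leq s\leq Z$, and $f$ is coercive in the remaining
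coordinates. Let $z=(s,y,u,w,v)$ minimize $x\mapsto f(x)-\frac4m\scal{e_1}{x}$ over $C$. Then
\begin{equation}\label{e:sub}
\tfrac4m\,e_1\in\partial F(z).
\end{equation}
The point $Ze_1$ lies in $C$, and $f(Ze_1)=Z/m+Z/(2m)+\delta Z^2/2\leq2Z/m$. Since $f(z)\geq0$, we
get $-4s/m\leq-2Z/m$, that is, $s\geq Z/2$. In particular $z\notin\Sol$.

The last coordinate of $z$ minimizes $\frac12v^2+\frac12(\sqrt\delta\,s-v)_+^2$ over $v\geq0$, so
$v=\sqrt\delta\,s/2$. A step of type $5$ moves this coordinate to $s/(2\sqrt\delta)$. The
displacement is at least $s/(4\sqrt\delta)$ and has probability $\delta$. Hence
\begin{equation}\label{e:big}
\E[\|\G(z,\xi)\|^2]\geq s^2/16\geq Z^2/64.
\end{equation}

\emph{Step 5: normalization.} Replace the sample, independently with probability $7/8$, by the zero
function. The objective becomes $F/8$, so we may take $L=1$. All probabilities are rational, so the
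smooth part is a finite average after repeating terms. The number of effective steps up to time $t$
is binomial with parameters $t$ and $1/8$. Conditioning on it in \eqref{e:24} gives
\[
\E[\|x_t\|^2]\leq24\Big(1-\frac{c_0}{8m}\Big)^t\|x_0\|^2.
\]
By \eqref{e:sub}, the new objective has a subgradient $q$ of norm $1/(2m)$ at $z$. For the new $f$
we have $z=P_C(z-\nabla f(z)+q)$, and so $\|\Gb(z)\|\leq1/(2m)$ by nonexpansiveness of $P_C$. Also
$\Gb(z)\neq0$, since $z\notin\Sol$. The bound \eqref{e:big} is divided by $8$. Altogether,
\[
\frac{\E[\|\G(z,\xi)\|^2]}{\|\Gb(z)\|^2}\geq\frac{Z^2m^2}{128}=\frac{nm^5}{2048}.
\]
Finally, let $\omega_0=1-c_0/128$, and choose $m=\lfloor c_0/(8(1-\omega))\rfloor$ and
$n=\lfloor(d-3)/2\rfloor$. If $d$ is even, add one coordinate constrained to be zero. Then
$m\geq16$, $1-c_0/(8m)\leq\omega$, $m\geq c_0/(16(1-\omega))$ and $n\geq d/6$, which completes the
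proof.
\end{proof}

The next three examples explain the form of the statements in Section 2.

\begin{example}\label{ex:mean}
One cannot replace $\Gb(x)$ by $\E[\G(x,\xi)]$ in \eqref{e:main}, whatever the constant. Let
$g=\iota_{[0,3]^2}$ and $\gamma=1$, let $\xi$ be uniform on $\{(0,0),(-3,5),(5,-3)\}$, and set
\[
K(x,\xi)=\tfrac12\|x\|^2+\tfrac12\big(\scal{\xi}{x}-1\big)_+^2.
\]
The first sample sends every point to $x^*=0$, and all three do so when $\|x\|\leq1/6$. Since
$\|x\|^2\leq18$ on the square, \eqref{e:hyp} holds with $\kappa=648$, $\omega=2/3$ and $\sigma=0$.
The successors of $x=(1,1)$ are $(0,0)$, $(3,0)$ and $(0,3)$, and their mean is $x$. Thus
$\E[\G(x,\xi)]=0$, although $\G(x,\xi)$ never vanishes.
\end{example}

\begin{example}
For $\sigma>0$, the term $\nu^2$ cannot be dropped from parts \ref{t:1i} and \ref{t:1iii} of
Theorem~\ref{t:1}. Let $Z\geq1$, let $g$ be the indicator of
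$C=\menge{(s,y)\in\RR^2}{|s|/Z+|y|\leq1}$, and let $K=\pm(Z^2+2)y$ with equal probabilities. Then
$f=0$. With $\gamma=1$, every step from $C$ lands on $(0,1)$ or $(0,-1)$. So \eqref{e:hyp} holds
with $x^*=0$, $\sigma=1$, and any $\kappa$ and $\omega$. At $x=(Z,0)$ we have $\Gb(x)=0$, whereas
$\|x\|$ and $\|\G(x,\xi)\|$ are at least $Z$, which is arbitrary.
\end{example}

\begin{example}
One cannot replace $\Env$ by $F-F^*$ in Theorem~\ref{t:2}. Let $g$ be the indicator of
\[
C=\menge{(u,v,w)\in[0,1]^2\times\RR}{w^2\leq u+v},
\]
and let $K=u$ or $K=v$ with equal probabilities. Then $\Sol=\{0\}$, the origin minimizes both
samples over $C$, and \eqref{e:calm} holds. Moreover $f(x)\geq\|x\|^2/4$ on $C$, so $f$ is
restricted strongly convex in the sense of \cite{CV}. Here
$\Env(x)=\E[\min_{y\in C}(K(y,\xi)+\frac12\|y-x\|^2)]$. For
$x=(\varepsilon^2,0,\varepsilon)$ with $0<\varepsilon\leq1$, take
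$y=(0,\varepsilon^2,\varepsilon)$ for the first sample and $y=x$ for the second. This gives
$\Env(x)\leq\varepsilon^4/2$, while $\|x\|^2\geq\varepsilon^2$. By Theorem~\ref{t:2}, there is no
step-size for which \eqref{Rlin} holds uniformly on $C$.
\end{example}

\section{Conclusions}
The necessity of a growth condition does not depend on contraction at every step. It holds for
R-linear convergence with any prefactor, any regularizer and any constant step-size, provided the
condition is stated with the exact gradient mapping. The worst-case constant then rises from
$1/(1-\omega)$ to the exact order $d/(1-\omega)^5$. We make no optimality claim for the dependence
on $\kappa$ and $\gamma L$ in \eqref{e:M}, for the coefficients of the noise terms, or for a
prescribed $g$. Convergence whose constants depend on the starting point is also outside the scope
of these results.

\end{document}
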